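\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ta}{\tilde a}
\newcommand{\ty}{\tilde y}

\title[Controllability from random measurable sets]{Null Controllability of
One-Dimensional Backward Stochastic Degenerate Parabolic Equations from Random
Measurable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

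\begin{document}
\begin{abstract}
We consider linear backward stochastic parabolic equations on an interval. The
lower order coefficients are bounded and adapted. The diffusion coefficient
$a(x)$ is bounded and measurable, and $a(x)/x^K$ is almost nonincreasing for some
$K<2$. We prove null controllability, at cost $e^{C/T}$ for bounded $T$, from every
adapted random set that almost surely fills a fixed positive fraction of the
space-time cylinder. The set may be replaced by singular measures supported in a
compact subinterval, with the same lower bound on the total mass, in two cases:
when they satisfy a uniform Frostman condition, and when they are deterministic and
the noise coefficient is uniformly bi-Lipschitz in space near that subinterval.
The proof uses a pathwise Lyapunov functional for the quotient of two solutions of
the adjoint equation. We also control the forward equation, with a drift control
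on a random set as above and a second control in the diffusion.
\end{abstract}
\maketitle

\section{Introduction and main results}

A backward stochastic parabolic equation can be steered to zero from a given
region exactly when the forward equation with multiplicative noise is observable
from that region. Carleman estimates give observability from open sets, also when
the diffusion vanishes at the boundary. Sets without interior points are usually
reached through analyticity or through spectral inequalities. Neither tool
applies when the noise coefficient is a rough function of the space variable: the
solution is then not analytic, and the noise mixes the frequencies.

This paper gives a method that works in this situation in one space dimension. We
first show that, with high probability and at most times, a solution of the forward
equation is either very small or has only quantitatively simple zeros. We then
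deduce null controllability from control regions that may be measurable, random,
or of Lebesgue measure zero.

Let $0<T\le T_0$ and $Q_T=(0,T)\times(0,1)$. Let $W$ be a real Brownian motion on
$(\Omega,\F,\P)$, with augmented natural filtration $(\F_t)$. The controlled
equation is
\begin{equation}\label{B}\tag{BSDE}
\begin{cases}
dz+\big[(a(x)z_x)_x+bz+ck\big]dt=f\,dt+k\,dW(t)&\text{in }Q_T,\\
z(T)=z_T&\text{in }(0,1),
\end{cases}
\end{equation}
where $(z,k)$ is the state and $f$ is the control force. Its adjoint is
\begin{equation}\label{Fw}\tag{FSDE}
\begin{cases}
dy=\big[(a(x)y_x)_x+by\big]dt+cy\,dW(t)&\text{in }Q_T,\\
y(0)=y_0&\text{in }(0,1).
\end{cases}
\end{equation}
Throughout, $b$ and $c$ are bounded progressively measurable real functions on
$\Omega\times Q_T$. The coefficient $a:(0,1]\to(0,\infty)$ is bounded and
measurable, and there are $K\in[0,2)$ and $M\ge1$ such that
\begin{equation}\label{A}
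\frac{a(x')}{(x')^K}\le M\,\frac{a(x)}{x^K}\qquad\text{for }0<x\le x'\le1 .
\end{equation}
We impose the Dirichlet condition at $x=1$. At $x=0$ we impose one of
\[
\text{(D)}\quad y(t,0)=0,\ \text{ allowed if }K<1;
\qquad\qquad \text{(N)}\quad (ay_x)(t,0)=0 .
\]
The usual weakly and strongly degenerate coefficients satisfy $xa'\le Ka$, which
gives \eqref{A} with $M=1$. They correspond to (D) and (N) respectively.
Condition \eqref{A} is preserved when $a$ is multiplied by any measurable function
bounded above and away from zero.

Controllability of uniformly parabolic stochastic equations from open sets goes
back to Barbu, R\u{a}\c{s}canu and Tessitore \cite{BRT} and to Tang and Zhang
\cite{TZ}. L\"u and Yin \cite{LY} controlled the backward heat equation on a convex
domain from an open set during a measurable set of times. Carleman estimates for
$a=x^\alpha$ are due to Liu and Yu \cite{LiuYu}. Our starting point is the theorem
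of Baroun, Fadili, Khchine and Maniar \cite[Theorem 1.1]{BFKM}. It states that
\eqref{B} is null controllable from $(0,T)\times\mathcal O$, with $\mathcal O$ open,
when $a\in C^1((0,1])$ is weakly or strongly degenerate and $b,c$ are Lipschitz in
$x$. Yu and Zhang \cite{YZ} recently treated globally Lipschitz nonlinearities,
hence bounded $b$ and $c$, for $a=x^\alpha$ and the same open cylinders.

For deterministic heat equations, observability from space-time sets of positive
measure was proved in \cite{AEWZ}. It was extended to bounded space-time potentials
by Zhu \cite{Zhu} in one dimension and by Wang and Zhang \cite{WZ} on $C^2$ domains.
The stochastic results on such sets that we know concern the opposite problem, the
control of the forward equation. They require a noise coefficient that is
independent of $x$ \cite{YaZh,LWYZ} or analytic in $x$ \cite{LW1,LiuWu}. Liu and
Wu point out that their method does not give observability of the forward
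equation \cite[Remarks 2.8 and 2.10]{LiuWu}. We prove this observability on an
interval, for merely bounded $b$ and $c$, and obtain our main result.

\begin{theorem}[Control from a random measurable set]\label{T1}
Assume \eqref{A} and let $\mu\in(0,1)$. Let $D\subset\Omega\times Q_T$ be a
progressively measurable set whose sections satisfy $|D(\omega)|\ge\mu T$ almost
surely. For every $z_T\in L^2(\Omega,\F_T;L^2(0,1))$ there is a progressively
measurable $v$ such that the solution of \eqref{B} with $f=\one_Dv$ satisfies
$z(0)=0$, and
\[
\E\int_{Q_T}v^2\,dx\,dt\le e^{C/T}\,\E\int_0^1z_T^2\,dx .
\]
The constant $C$ depends only on $a$, $\mu$, $T_0$ and a bound for $|b|$ and $|c|$.
\end{theorem}

This contains \cite[Theorem 1.1]{BFKM} and covers every deterministic subset of
$Q_T$ of positive measure. It is a special case of a result for thinner regions.
Let $J\subset(0,1)$ be a compact interval. An \emph{actuator} on $J$ is a family
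$\mm_t(\omega)$ of nonnegative Borel measures on $J$, of mass at most one, such that
$\mm_t(B)$ is progressively measurable for every Borel set $B$.

\begin{theorem}[Control by singular actuators]\label{T2}
Assume \eqref{A}. Let $\mm$ be an actuator on $J$ with
$\int_0^T\mm_t(J)\,dt\ge\mu T$ almost surely, where $\mu\in(0,1)$. Assume one of the
following conditions.
\begin{enumerate}
\item[(F)] There is $\gamma\in(0,1]$ such that $\mm_t(I)\le|I|^\gamma$ for all
$(\omega,t)$ and all intervals $I$.
\item[(T)] The actuator is deterministic, and there are $L\ge1$ and an open interval
$I_0\supset J$ such that, for all $(\omega,t)$,
\[
L^{-1}|x-x'|\le|c(t,x)-c(t,x')|\le L|x-x'|\qquad(x,x'\in I_0).
\]
\end{enumerate}
Then for every $z_T\in L^2(\Omega,\F_T;L^2(0,1))$ there is a progressively measurable
$v$ such that the solution of \eqref{B} with $f(t)=v(t)\mm_t$ satisfies $z(0)=0$, and
\[
\E\int_0^T\!\!\int_Jv^2\,d\mm_t\,dt\le e^{C/T}\,\E\int_0^1z_T^2\,dx .
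\]
Here $C$ depends on the quantities listed in Theorem \ref{T1}, on $J$, and on
$\gamma$ or $(L,I_0)$.
\end{theorem}

By Frostman's lemma, (F) allows a control carried by any Borel subset of $(0,1)$ of
positive Hausdorff dimension. Condition (T) allows
$\mm_t=\one_{\mathcal T}(t)\delta_{X(t)}$, where $\mathcal T$ is any deterministic set
of times of positive measure and $X:\mathcal T\to J$ is any deterministic measurable
path. Without noise, already the case of a fixed point depends on its arithmetic
properties \cite{Dol}. Remark \ref{sharp} shows which hypotheses cannot be removed.

The last result concerns the forward equation with two controls,
\begin{equation}\label{F2}\tag{FSDE2}
dy=\big[(ay_x)_x+by+\one_Dv\big]dt+(cy+H)\,dW(t)\ \text{ in }Q_T,\qquad y(0)=y_0 .
\end{equation}

\begin{theorem}\label{T3}
Under the assumptions of Theorem \ref{T1}, for every $y_0\in L^2(0,1)$ there are
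progressively measurable $v,H$ such that the solution of \eqref{F2} satisfies
$y(T)=0$ almost surely, and
$\E\int_{Q_T}(v^2+H^2)\,dx\,dt\le e^{C/T}\int_0^1y_0^2\,dx$.
\end{theorem}

Unlike \cite[Theorem 1.2]{BFKM}, this needs neither an open control region nor a
weighted initial datum. It does not include the weighted source terms treated there.

The proofs use several classical ideas. We remove the noise by dividing by a
positive solution, as in Doob's transform. We apply to the quotient a Lyapunov
functional of the type constructed by Zelenyak \cite{Zel} and Matano \cite{Mat},
written in regularized Pr\"ufer variables. The main step is the quantitative estimate
that this functional gives (Lemma \ref{Lya} and Theorem \ref{flat}). We conclude with
the telescoping method of Miller \cite{Mil} and Phung and Wang \cite{PW}, run here
along stopping times. Versions of that method organized by the measure of the
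observation set appear in \cite{WZ,LiuWu}. Theorem \ref{T3} follows from a dual form
of the samplewise principle of L\"u and Wang \cite{LW2}.

Section 2 fixes the functional setting. Section 3 contains the estimate for the
forward equation. Theorems \ref{T1} and \ref{T2} are proved in Section 4, and Theorem
\ref{T3} in Section 5. The appendix collects local heat kernel estimates.

The letter $C$ stands for positive constants that depend only on the structural data
and on parameters already fixed.

\section{Preliminaries}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of
$L^2(0,1)$. Integrals without limits are taken in $x$ over $(0,1)$. Put
$\kappa=(1-K)/32$ in case (D) and $\kappa=(2-K)/32$ in case (N). Assumption \eqref{A}
gives
\begin{equation}\label{a}
a(x)\ge\frac{x^K}{C},\qquad a(x)\Big(1+\int_x^1\frac1a\Big)\ge\frac xC .
\end{equation}
For the first inequality take $x'=1$. For the second, integrate over $(x,2x)$ if
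$x\le1/2$, and use the first otherwise.

Let $V$ be the space of locally absolutely continuous functions $g$ on $(0,1]$ with
$g(1)=0$ and $\|g\|_V^2=\int ag_x^2<\infty$, and with $g(0)=0$ in case (D). Since
$g(x)^2\le\|g\|_V^2\int_x^11/a\le Cx^{8\kappa-1}\|g\|_V^2$, this space embeds in
$L^2(0,1)$ and in $C(J)$. Let $A$ be the positive definite self-adjoint operator of
the Dirichlet form $\|\cdot\|_V^2$, so that $Ag=-(ag_x)_x$. The semigroup $e^{-tA}$
preserves positivity and satisfies $e^{-tA}1\le1$.

We use the following standard facts; see \cite{DZ,LZ}. For
$y(t_1)\in L^2(\Omega,\F_{t_1};L^2(0,1))$, the equation in \eqref{Fw} has a unique
variational solution on $[t_1,T]$. It is also the mild solution, and
\begin{equation}\label{en}
\E\Big[\sup_{t\ge t_1}\|y(t)\|^4\,\Big|\,\F_{t_1}\Big]^{1/2}
+\E\Big[\int_{t_1}^T\|y\|_V^2\,dt\,\Big|\,\F_{t_1}\Big]\le C\|y(t_1)\|^2,
\end{equation}
with $C$ independent of $a$. For $f\in L^2_\F(0,T;V')$, equation \eqref{B} has a unique
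solution with $z\in L^2_\F(\Omega;C([0,T];L^2(0,1)))\cap L^2_\F(0,T;V)$ and
$k\in L^2_\F(0,T;L^2(0,1))$. It\^o's formula gives
\begin{equation}\label{dual}
\E\langle z_T,y(T)\rangle-\langle z(0),y_0\rangle
=\E\int_0^T\langle f,y\rangle_{V',V}\,dt .
\end{equation}
The forces $v\mm_t$ of Theorem \ref{T2} belong to $L^2_\F(0,T;V')$ because $V$ embeds in
$C(J)$.

Section 3 and Lemma \ref{LT} use only that $W$ is a Brownian motion for the
filtration. They may therefore be applied from any initial time $t_1$ and under
$\P(\,\cdot\mid B)$, for any $B\in\F_{t_1}$ of positive probability.

\section{A local lower bound for the forward stochastic degenerate equation}

In this section $0<\tau\le1$, and $y$ solves \eqref{Fw} on $[0,\tau]$ with a possibly
random datum satisfying $\|y_0\|=1$ almost surely. The parameter
$\delta=e^{-\Lambda}$ is small. Constants do not depend on $\tau$, $\delta$ or $y_0$.

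We first replace the equation by a smooth one, with an error that is a power of
$\delta$.

\begin{lemma}\label{reg}
There is a positive $\ta\in C^\infty([0,1])$, constant near the endpoints, such that,
with $\phi(x)=1+\int_x^11/\ta$,
\begin{equation}\label{ta}
\ta\ge\frac{(x+\delta)^K}C,\qquad \ta\phi\ge\frac{x+\delta}C,\qquad
\int_\delta^1\Big|\frac1{\ta}-\frac1a\Big|\le\delta .
\end{equation}
There are also progressively measurable $\tilde b,\tilde c$, with the same bounds as
$b,c$, vanishing near the endpoints and having bounded $x$-derivatives of every order,
with the following property. If $\tilde A$ is the operator associated with $\ta$, the
solution $\ty$ of \eqref{Fw} with coefficients $\ta,\tilde b,\tilde c$ and datum
$\ty_0=e^{-\delta\tilde A}y_0$ satisfies
\begin{equation}\label{err}
\sup|\ty_0|\le\delta^{-2},\qquad \E\int_0^\tau\|y-\ty\|^2dt\le C\delta^{8\kappa}.
\end{equation}
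\end{lemma}

\begin{proof}
By \eqref{a}, the function $a_\delta(x)=a(\max\{x,\delta\})$ satisfies the first two
inequalities in \eqref{ta}. They bound $1/a_\delta$ above by a positive continuous
function, and $1/a_\delta\ge1/\sup a$. We freeze $1/a_\delta$ near the endpoints and
mollify it. This gives a function $1/\ta$ obeying the same bounds up to a factor $2$,
with $\int|1/\ta-1/a_\delta|\le\delta$. Since $\phi$ changes by at most $\delta$,
\eqref{ta} follows. Moreover,
\[
\sup|\ty_0|\le\phi(0)^{1/2}\|\tilde A^{1/2}e^{-\delta\tilde A}y_0\|
\le C\delta^{-3/2}\le\delta^{-2}.
\]

Let $g\in L^2(0,1)$ and $G(x)=\int_0^xg$, so that $|G(x)|\le\sqrt x\,\|g\|$. From
$\langle A^{-1}g,g\rangle=\sup_{\psi\in V}(2\langle g,\psi\rangle-\|\psi\|_V^2)$ we get
\[
\langle A^{-1}g,g\rangle=\int\frac{G^2}a\ \text{ in case (N)},\qquad
\langle A^{-1}g,g\rangle=\min_{|\varrho|\le\|g\|}\int\frac{(G-\varrho)^2}a
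\ \text{ in case (D)}.
\]
The same formulas hold for $\tilde A$. Hence $\|A^{-1}-\tilde A^{-1}\|$ is at most
$\int x|1/a-1/\ta|$ in case (N) and $4\int|1/a-1/\ta|$ in case (D). By \eqref{a}, it is
at most $C\varepsilon$ in both cases, where $\varepsilon=\delta^{8\kappa}\ge\delta$.
We insert the identity
\[
(\zeta+A)^{-1}-(\zeta+\tilde A)^{-1}
=(1+\zeta A^{-1})^{-1}(A^{-1}-\tilde A^{-1})(1+\zeta\tilde A^{-1})^{-1}
\]
in the Dunford integral over the rays $\arg\zeta=\pm3\pi/4$, on which the outer factors
have norm at most $\sqrt2$. Together with the spectral theorem, this gives
\[
\|e^{-tA}-e^{-t\tilde A}\|+\|e^{-tA}-e^{-(t+\delta)\tilde A}\|\le C\min\{1,\varepsilon/t\}.
\]
Note that $\int_0^\infty\min\{1,\varepsilon/t\}^2dt=2\varepsilon$.

Cut off and mollify $b$ and $c$ in $x$. By dominated convergence we can arrange that
$\E\int_0^\tau(\|(b-\tilde b)y\|^2+\|(c-\tilde c)y\|^2)dt\le\varepsilon$. Subtracting the
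two mild formulations, we obtain
\[
\E\|(y-\ty)(t)\|^2\le C\min\{1,\varepsilon/t\}^2+C\varepsilon
+C\int_0^t\E\|y-\ty\|^2dt' .
\]
Gronwall's lemma, applied to the last integral, gives \eqref{err}.
\end{proof}

We record two consequences of \eqref{ta} and $\ty(t,1)=0$:
\begin{equation}\label{hardy}
\phi(x)\le C(x+\delta)^{8\kappa-1},\qquad \ty(t,x)^2\le\phi(x)\int\ta\ty_x^2 .
\end{equation}

Next we remove the noise. Let $p$ solve
\[
dp=\big[(\ta p_x)_x+\tilde bp\big]dt+\tilde cp\,dW,\qquad
p_x(t,0)=p_x(t,1)=0,\qquad p(0)=1 .
\]
Multiplication by $\exp(-\int_0^t\tilde c\,dW)$ turns the equations of $\ty$ and $p$
into one and the same pathwise parabolic equation. By odd or even reflection at the
endpoints, each problem becomes periodic, with coefficients and data that are smooth
in $x$. Therefore $\ty,p\in C([0,\tau];C^\infty([0,1]))$ and $p>0$, almost surely. Put
\[
Z=\log p,\qquad u=\ty/p .
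\]
The quotient rule gives $u_t=p^{-2}(\ta p^2u_x)_x$, that is,
\begin{equation}\label{u}
u_t=(\ta u_x)_x+2\ta Z_xu_x .
\end{equation}
At each endpoint $u$ satisfies a homogeneous Dirichlet or Neumann condition. By the
maximum principle, $|u|\le\delta^{-2}$. The next lemma controls the drift in \eqref{u}
without using any derivative of the coefficients.

\begin{lemma}\label{Z}
Let $\Xi=\int_0^\tau\big(\int\ta\phi Z_x^2+|Z(t,1)|\big)dt$. Then
$\P(\Xi>Cs\tau)\le e^{-s}$ for all $s\ge2/\tau$.
\end{lemma}

\begin{proof}
Let $j$ be real with $|j|\ge1$. Then $j(j-1)\ge0$, so by It\^o's formula the drift of
$p^j$ is at most $(\ta(p^j)_x)_x+Cj^2p^j$. Let $g\ge0$ be a smooth solution of
$g_t+(\ta g_x)_x=0$ on $[0,t_0]$ with Neumann conditions. Then $e^{-Cj^2t}\int p^jg$ is a
nonnegative local supermartingale, and $\int g$ is constant. We let $g(t_0)$ concentrate
at a point $x$. Fatou's lemma gives $\E e^{jZ(t_0,x)}\le e^{Cj^2\tau}$. Taking
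$j=\pm\sqrt{s/\tau}$ and using $|Z|^s\le(s/|j|)^se^{|jZ|}$, we get
\begin{equation}\label{Zs}
\|Z(t,x)\|_{L^s(\Omega)}\le C\sqrt{s\tau}\qquad\text{for all }(t,x).
\end{equation}
Now $dZ=[(\ta Z_x)_x+\ta Z_x^2+\tilde b-\tilde c^2/2]dt+\tilde c\,dW$. Since
$\ta\phi_x=-1$, we have $\int\phi(\ta Z_x)_x=Z(t,1)-Z(t,0)$. Therefore
\begin{align*}
\int_0^\tau\!\!\int\ta\phi Z_x^2\,dt={}&\int\phi Z(\tau)
+\int_0^\tau\big(Z(t,0)-Z(t,1)\big)dt\\
&-\int_0^\tau\!\!\int\phi\Big(\tilde b-\frac{\tilde c^2}2\Big)dt
-\int_0^\tau\Big(\int\phi\tilde c\Big)dW .
\end{align*}
By \eqref{hardy}, $\int\phi\le C$. The stochastic integral thus has a bounded integrand,
and its norm in $L^s(\Omega)$ is at most $C\sqrt{s\tau}$. With \eqref{Zs} and Minkowski's
inequality we obtain $\|\Xi\|_{L^s(\Omega)}\le C\sqrt{s\tau}\le Cs\tau$. Markov's
inequality concludes the proof.
\end{proof}

For a positive weight $\eta\in C^\infty([0,1])$, define
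\[
w=\frac{\ta u_x}\eta,\quad m=\sqrt{\delta^2+u^2},\quad \rho=\sqrt{m^2+w^2},\quad
\vartheta=\arctan\frac wm,\quad \mathcal D(t)=\int\frac{\eta w_x^2}{\rho^2}.
\]
Since $|m_x|\le|u_x|=\eta|w|/\ta$, we have
\begin{equation}\label{pru}
\max\big\{|\vartheta_x|,\,|(\log\rho)_x|\big\}\le\frac{|w_x|}\rho+\frac\eta{\ta}.
\end{equation}
So a bound on $\mathcal D(t)$ limits how small $u$ and $u_x$ can be at the same point.

\begin{lemma}\label{Lya}
Almost surely, with an absolute constant $C$,
\[
\frac1{\tau^3}\int_0^\tau t^2\mathcal D\,dt\le C\bigg[
\frac{\Lambda^2}{\tau^2}\int\frac1\eta+\frac\Lambda\tau\int\frac\eta{\ta}
+\int\Big(\frac{\eta_x^2}\eta+\frac{\eta^3}{\ta^2}\Big)
+\frac1\tau\int_0^\tau\!\!\int\eta Z_x^2\,dt\bigg].
\]
\end{lemma}

\begin{proof}
Set
\[
\Psi(u,w)=\frac wm\,\vartheta+\log\frac{2\delta^{-2}}\rho,\qquad
\mathcal L(t)=\int\frac\eta{\ta}\,\Psi(u,w).
\]
We have $\mathcal L\ge0$, because $\sigma\arctan\sigma\ge\frac12\log(1+\sigma^2)$ and
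$m\le2\delta^{-2}$.

\emph{Derivative of $\mathcal L$.} Direct differentiation gives $\Psi_w=\vartheta/m$ and
$\Psi_{ww}=\rho^{-2}$. Hence $\Psi-w\Psi_w=\log(2\delta^{-2}/\rho)$, and so
$\Psi_u-w\Psi_{uw}=-u/\rho^2$. At each endpoint $u_t=0$ or $\vartheta=0$. Using
$\eta w/\ta=u_x$ and integrating by parts, we find
\[
\mathcal L'=\int\Big(\frac\eta{\ta}\Psi_uu_t+\Psi_wu_{xt}\Big)
=-\int\frac{u_t}{\rho^2}\Big(w_x+\frac{\eta u}{\ta}\Big).
\]
By \eqref{u}, $u_t=\eta w_x+(\eta_x+2\eta Z_x)w$. Thus
$\mathcal L'=-\int(Y_0+Y_1)(Y_0+Y_2)$, where
\[
Y_0=\frac{\sqrt\eta\,w_x}\rho,\qquad
Y_1=\frac{(\eta_x+2\eta Z_x)w}{\sqrt\eta\,\rho},\qquad
Y_2=\frac{\eta^{3/2}u}{\ta\rho}.
\]
Since $2(Y_0+Y_1)(Y_0+Y_2)=(Y_0+Y_1+Y_2)^2+Y_0^2-Y_1^2-Y_2^2$, it follows that
\begin{equation}\label{L1}
2\mathcal L'+\mathcal D\le
\int\Big(\frac{2\eta_x^2}\eta+8\eta Z_x^2+\frac{\eta^3}{\ta^2}\Big).
\end{equation}

\emph{Size of $\mathcal L$.} We have
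$\eta w/(\ta m)=\partial_x\operatorname{arsinh}(u/\delta)$, and at each endpoint $u=0$ or
$\vartheta=0$. Hence
\[
\mathcal L=-\int\vartheta_x\operatorname{arsinh}\frac u\delta
+\int\frac\eta{\ta}\log\frac{2\delta^{-2}}\rho .
\]
Both $|\operatorname{arsinh}(u/\delta)|$ and $\log(2\delta^{-2}/\rho)$ are at most
$4\Lambda$. By \eqref{pru} and the Cauchy--Schwarz inequality,
\begin{equation}\label{L2}
\mathcal L\le4\Lambda\,\mathcal D^{1/2}\Big(\int\frac1\eta\Big)^{1/2}
+8\Lambda\int\frac\eta{\ta}.
\end{equation}

Multiply \eqref{L1} by $t^2$ and integrate. By $\mathcal L\ge0$, \eqref{L2} and Young's
inequality,
\[
-2\int_0^\tau t^2\mathcal L'dt\le4\int_0^\tau t\mathcal L\,dt
\le\frac12\int_0^\tau t^2\mathcal D\,dt+128\Lambda^2\tau\int\frac1\eta
+16\Lambda\tau^2\int\frac\eta{\ta}.
\]
The lemma follows by absorption.
\end{proof}

Fix a compact interval $J$ and $d>0$ with $J'=J+[-d,d]\subset(0,1)$. For $x_0\in J$ put
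$\xi(x)=\int_{x_0}^x1/a$. On $J'$, the quotient $\xi(x)/(x-x_0)$ lies between two positive
constants.

\begin{definition}\label{def}
Let $\ell\ge3$ and $n\ge1$ be integers and let $0<r<d$. A function $g\in V$ is
\emph{flat at scale $r$} if for every $x_0\in J$ there are $\alpha,\beta\in\R$ and a
bounded measurable function $\tilde g$ on $(0,1)$ such that, with $S=|\alpha|+r|\beta|$,
\begin{gather}
|\tilde g(x)-\alpha-\beta\xi(x)|\le r^{-1/4}|x-x_0|^{1/2}
\big(|\alpha|+|\beta||x-x_0|\big)\quad\text{for }|x-x_0|\le d,\label{f1}\\
\|g-\tilde g\|+\sup_{J'}|g-\tilde g|\le r^\ell S,\qquad
\sup_{(0,1)}|\tilde g|\le r^{-n}S .\label{f2}
\end{gather}
We denote by $\mathcal R_r$ the closure in $V$ of the set of these functions.
\end{definition}

The set $\mathcal R_r$ is invariant under multiplication by scalars. By \eqref{f2},
\begin{equation}\label{f3}
\|g\|\le2r^{-n}S .
\end{equation}
Thus a flat function is close, near every point of $J$, to an affine function of $\xi$
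whose coefficients control its global norm.

\begin{theorem}\label{flat}
Let $\theta\in(0,1)$ and $\ell\ge3$. There are $n\ge1$, $\nu>0$ and $C_0>0$ such that the
following holds for $0<\tau\le1$ and $0<r\le e^{-C_0/\tau}$. If $y$ solves \eqref{Fw} with
$\|y_0\|=1$ almost surely, then with probability at least $1-r^\nu$,
\[
\big|\{t\in(0,\tau):\ \|y(t)\|>r^\nu\text{ and }y(t)\notin\mathcal R_r\}\big|
\le\theta\tau .
\]
\end{theorem}

\begin{proof}
We use two parameters, $\lambda\ge2$ and $s\ge\lambda^2/\tau$. The constants $C$ and $C_1$
below depend on neither. We shall fix $\lambda$ in terms of these constants, and $s$ is
assumed large in terms of $\lambda$. Put
\[
\Lambda=\lambda^2s,\qquad\delta=e^{-\Lambda},\qquad
\frac1{\eta(x)}=\frac1{s(x+\delta)^{K/2}}+\frac1{s^2(x+\delta)} .
\]

\emph{Step 1: good times.} We have $\eta\le s(x+\delta)^{K/2}$, $\eta\le s^2(x+\delta)$
and $0\le\eta_x\le\eta/(x+\delta)$. Since $K<2$, \eqref{ta} gives
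\begin{gather*}
\int\frac\eta{\ta}\le Cs,\qquad\int\frac{\eta^3}{\ta^2}\le Cs^3,\qquad
\int\frac{\eta_x^2}\eta\le Cs^2\Lambda,\\
\int\frac1\eta\le\frac{C\Lambda}{s^2},\qquad
\int_{e^{-s}}^1\frac1\eta\le\frac Cs,\qquad \eta\le Cs^2\ta\phi .
\end{gather*}
By Lemma \ref{Z}, \eqref{err}, \eqref{en} and Markov's inequality, the bounds
\[
\Xi\le Cs\tau,\qquad\int_0^\tau\|y-\ty\|^2dt\le\delta^{4\kappa},\qquad
\int_0^\tau\!\!\int(ay_x^2+\ta\ty_x^2)\,dt\le e^{\kappa s}
\]
hold together with probability at least $1-Ce^{-\kappa s}$. Fix a sample for which they
hold. As $s\tau\ge\lambda^2$, Lemma \ref{Lya} gives
\[
\frac1{\tau^3}\int_0^\tau t^2\mathcal D\,dt\le
C\Big(\frac{\Lambda^3}{s^2\tau^2}+\frac{\Lambda s}\tau+s^2\Lambda+s^3\Big)
\le C\lambda^2s^3 .
\]
We discard $(0,\theta\tau/2)$ and apply Chebyshev's inequality in time, recalling that
$1/\tau\le s$. For all $t$ outside a set of measure at most $\theta\tau$ we get $y(t)\in V$
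and
\begin{equation}\label{good}
\begin{gathered}
\mathcal D(t)\le C\lambda^2s^3,\qquad \int\ta\phi Z_x^2+|Z(t,1)|\le Cs,\\
\|y-\ty\|\le\delta^\kappa,\qquad\int(ay_x^2+\ta\ty_x^2)\le e^{2\kappa s}.
\end{gathered}
\end{equation}
Fix such a time, omit it from the notation, and assume that $\|y\|>e^{-\kappa s}$. We show
that $y$ is flat.

\emph{Step 2: a lower bound at every point.} By \eqref{pru} and \eqref{good},
\begin{equation}\label{osc}
\operatorname*{osc}_{[e^{-s},1]}\log\rho\le
\mathcal D^{1/2}\Big(\int_{e^{-s}}^1\frac1\eta\Big)^{1/2}+Cs\le C\lambda s .
\end{equation}
Next, $\int_x^11/(\ta\phi)=\log\phi(x)\le Cs$ for $x\ge e^{-s}$. The Cauchy--Schwarz
inequality and \eqref{good} then give $|Z|\le Cs$ on $[e^{-s},1]$. Finally, \eqref{hardy}
gives $\|\ty\|_{L^2(0,e^{-s})}\le Ce^{-3\kappa s}$, so
\[
\|\ty\|_{L^2(e^{-s},1)}\ge e^{-\kappa s}-\delta^\kappa-Ce^{-3\kappa s}
\ge\tfrac12e^{-\kappa s}.
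\]
Hence $\rho\ge|u|\ge e^{-Cs}$ at some point of $[e^{-s},1]$. By \eqref{osc},
$\rho\ge e^{-C\lambda s}$ on all of $[e^{-s},1]\supset J'$. We take $\lambda$ so large that
this lower bound is at least $2\delta$. Then $|u|+|w|\ge\rho/2$ on $J'$.

Let $x_0\in J$, and set $\alpha=(pu)(x_0)$ and $\beta=(p\eta w)(x_0)$. On $J'$ we have
$1\le\eta\le Cs$ and $|\eta_x|\le Cs$. It follows that
\begin{equation}\label{ab}
|\alpha|+|\beta|\ge e^{-C\lambda s}\max\Big\{1,\sup_{J'}\rho\Big\}.
\end{equation}

\emph{Step 3: local expansion.} The flux $\ta u_x=\eta w$ satisfies
\[
\|(\eta w)_x\|_{L^2(J')}\le C\big(s+\sqrt{s\mathcal D}\big)\sup_{J'}\rho
\le e^{C\lambda s}(|\alpha|+|\beta|).
\]
Let $\tilde\xi(x)=\int_{x_0}^x1/\ta$. For $x\in J'$,
\[
\ty(x)-\alpha-\beta\tilde\xi(x)=\Big(\frac{p(x)}{p(x_0)}-1\Big)
\big(\alpha+\beta\tilde\xi(x)\big)
+p(x)\int_{x_0}^x\frac{\eta w-(\eta w)(x_0)}{\ta}.
\]
By \eqref{good}, $|p(x)/p(x_0)-1|\le e^{Cs}|x-x_0|^{1/2}$. The last integral is at most
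$C\|(\eta w)_x\|_{L^2(J')}|x-x_0|^{3/2}$ in absolute value. So there is $C_1$ such that
$|\alpha|+|\beta|\ge e^{-C_1\lambda s}$ and
\[
|\ty(x)-\alpha-\beta\tilde\xi(x)|\le e^{C_1\lambda s}|x-x_0|^{1/2}
\big(|\alpha|+|\beta||x-x_0|\big)\qquad(x\in J').
\]
Put $r=e^{-4C_1\lambda s}$ and $\tilde g=\ty+\beta(\xi-\tilde\xi)\one_{J'}$. Then \eqref{f1}
holds, and $S\ge r^2$.

It remains to check \eqref{f2} for $g=y$. By \eqref{ta}, $|\tilde g-\ty|\le\delta S/r$.
Interpolation between $L^2(J')$ and $H^1(J')$ gives
$\sup_{J'}|y-\ty|\le C\delta^{\kappa/2}e^{\kappa s/2}\le\delta^{\kappa/4}$. We now fix
$\lambda$, with $\lambda\ge16C_1(\ell+3)/\kappa$. Then $\delta^{\kappa/4}\le r^{\ell+3}$, and
the first inequality in \eqref{f2} follows. By \eqref{hardy} and \eqref{good},
$\sup|\ty|\le\delta^{-2}=r^{-\lambda/(2C_1)}$. The second inequality therefore holds for any
integer $n\ge3+\lambda/(2C_1)$.

Finally let $\nu=\kappa/(8C_1\lambda)$, so that $r^\nu=e^{-\kappa s/2}$. If $C_0$ is large,
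every $r\le e^{-C_0/\tau}$ corresponds to an admissible $s$, and the theorem is proved.
\end{proof}

\section{Controllability results}

We work under the assumptions of Theorem \ref{T2}. In case (F) choose an integer
$\ell\ge\max\{3,2/\gamma\}$. In case (T) choose $\ell=3$, and $d$ so small that
$J'\subset I_0$. Let $n$, $\nu$, $C_0$ be given by Theorem \ref{flat} for $\theta=\mu/24$,
and put $q=2n+2\ell+2$. The progressively measurable set of times
\[
\mathcal T=\{t\in(0,T):\ \mm_t(J)\ge\mu/2\}
\]
satisfies $|\mathcal T|\ge\mu T/2$ almost surely. The first two lemmas show that the actuator
detects flat states.

\begin{lemma}\label{LF}
Assume {\rm(F)}. If $r$ is small, $t\in\mathcal T$ and $g\in\mathcal R_r$, then
$\|g\|^2\le r^{-q}\int_Jg^2\,d\mm_t$.
\end{lemma}

\begin{proof}
By continuity we may assume that $g$ is flat. Let $\Delta$ be the set of pairs
$(x_0,x_1)\in J^2$ with $r^\ell\le|x_1-x_0|\le r$. For such a pair, \eqref{f1} gives
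$\tilde g(x_0)=\alpha$ and
$|\tilde g(x_1)-\alpha-\beta\xi(x_1)|\le r^{1/4}(|\alpha|+|\beta||x_1-x_0|)$. For small $r$
we deduce, using \eqref{f2}, that
\[
r^{\ell-1}S\le|\alpha|+|\beta||x_1-x_0|\le C\big(|g(x_0)|+|g(x_1)|\big)+Cr^\ell S .
\]
The last term can be absorbed. By \eqref{f3},
\[
\|g\|^2\le Cr^{-2n-2\ell}\big(g(x_0)^2+g(x_1)^2\big)\qquad\text{on }\Delta .
\]
Partition $J$ into at most $2/r$ intervals of length at most $r$. By the Cauchy--Schwarz
inequality, the pairs lying in a common interval have $\mm_t\otimes\mm_t$-measure at least
$\mu^2r/8$. By (F), the pairs at distance less than $r^\ell$ have measure at most
$2r^{\ell\gamma}\le2r^2$. Hence $\Delta$ has measure at least $\mu^2r/16$, and it suffices to
integrate the last display over $\Delta$.
\end{proof}

A single point does not see the slope $\beta$ directly. Under (T), the noise turns this slope
into a fluctuation of the value a short time later. We use the functionals
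$P_tg=(e^{-tA}g)(x_0)$, the cut-off version $\zeta$ of $\xi$, and the point values defined in
Lemma \ref{ker} of the appendix.

\begin{lemma}\label{LT}
Assume {\rm(T)}. If $r$ is small, $h=r^2$ and $x_0\in J$, then every solution of the equation
in \eqref{Fw} on $[t,t+h]$ satisfies
\[
\E\big[\one_{\{y(t)\in\mathcal R_r\}}\|y(t)\|^2\big]\le Cr^{-2n-4}\,\E\,y(t+h,x_0)^2 .
\]
\end{lemma}

\begin{proof}
\emph{Reductions.} Take $t=0$. Multiplying $y$ by the indicator, we may assume that
$y(0)\in\mathcal R_r$. We approximate $y(0)$ by a random variable with countably many flat
values, and condition on each value. By \eqref{k3} it suffices to treat a deterministic flat
datum $g$. Replacing $g$ by $\tilde g$ changes $y(h,x_0)$ by at most $Cr^{5/2}S$ in
$L^2(\Omega)$, by \eqref{k3} and \eqref{f2}. In view of \eqref{f3}, it is enough to prove that
\begin{equation}\label{goal}
S\le Cr^{-2}O\qquad\text{when }y(0)=\tilde g,\quad O=\|y(h,x_0)\|_{L^2(\Omega)} .
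\end{equation}
Write $\tilde g=\alpha+\beta\zeta+g_1$. We use \eqref{f1} on a fixed neighbourhood of $x_0$
where $\zeta=\xi$, and \eqref{f2} elsewhere. This gives
$|g_1|\le Cr^{1/4}S(1+|x-x_0|/r)^{n+1}$. By \eqref{k1} and \eqref{k2},
\begin{equation}\label{g1}
P_h(g_1^2)\le Cr^{1/2}S^2,\qquad|P_h\tilde g-\alpha|\le Cr^{1/4}S .
\end{equation}

Let $c_0(t)=c(t,x_0)$ and
$\Gamma(t)=\exp(\int_0^tc_0\,dW-\frac12\int_0^tc_0^2\,dt')$. Then $\bar y=y/\Gamma$ solves
\eqref{Fw} with coefficients $\bar c=c-c_0$ and $\bar b=b-c_0\bar c$. We have
$|\bar c|\le C|x-x_0|$ on $(0,1)$. By (T), $c(t,\cdot)$ is strictly monotone on $I_0$. Let
$\varsigma(t)=\pm1$ be its direction, which is progressively measurable. Then
$\varsigma\bar c\zeta\ge\xi\zeta/C$.

\emph{Expansion of the point value.} The process $\psi=\bar y-\beta\zeta$ starts from
$\alpha+g_1$ and solves
\[
d\psi=\big[-A\psi+\bar b\psi+\beta(\bar b\zeta-A\zeta)\big]dt
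+(\bar c\psi+\beta\bar c\zeta)\,dW .
\]
Let $U^2=\sup_{0\le t<h}\E P_{h-t}(\psi(t)^2)$. The mild formulation, It\^o's isometry and
Jensen's inequality for $e^{-tA}$ give, for almost every $x$,
\[
\E\psi(t)^2\le3e^{-tA}(\alpha+g_1)^2
+C\int_0^te^{-(t-t')A}\big(\E\psi(t')^2+\beta^2h+\beta^2|x-x_0|^2\big)dt' .
\]
The data are bounded, so the same estimate for the Picard iterates shows that $\E\psi^2$ is
bounded. In particular $U<\infty$. Applying $P_{h-t}$ and \eqref{k1}, we get
$U^2\le3P_h(\alpha+g_1)^2+ChU^2+C\beta^2h^2$. By \eqref{g1}, $U\le C(|\alpha|+r^{1/4}S)$.

Formula \eqref{k4} now reads
\begin{equation}\label{exp}
\bar y(h,x_0)=P_h\tilde g+\beta B+\beta\int_0^h\sigma\,dW+R,
\end{equation}
where
\begin{gather*}
B=\int_0^hP_{h-t}(\bar b\zeta)\,dt,\qquad\sigma(t)=P_{h-t}(\bar c\zeta),\\
R=\int_0^hP_{h-t}(\bar b\psi)\,dt+\int_0^hP_{h-t}(\bar c\psi)\,dW .
\end{gather*}
By \eqref{k1} and \eqref{k2}, the process $\sigma$ is bounded and
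\[
|B|\le C_2r^3,\qquad\int_0^h\varsigma\sigma\,dt\ge r^4/C_2
\]
for a constant $C_2$. Since $(P_{h-t}(\bar c\psi))^2\le ChP_{h-t}(\psi^2)$, we also have
$\|R\|_{L^2(\Omega)}\le Cr^2U$.

\emph{Recovery of $\alpha$ and $\beta$.} Taking expectations in \eqref{exp} and using
\eqref{g1}, we obtain
\begin{equation}\label{al}
|\alpha|\le CO+Cr^{1/4}S .
\end{equation}
Let $N=C_2(2C_2+1)$ and $\mathcal E=\exp(\frac Nr\int_0^h\varsigma\,dW-\frac{N^2}2)$. By
Girsanov's theorem,
\[
\E\Big[(\mathcal E-1)\Big(B+\int_0^h\sigma\,dW\Big)\Big]
\ge\frac Nr\,\E\Big[\mathcal E\int_0^h\varsigma\sigma\,dt\Big]-2C_2r^3\ge r^3 .
\]
Multiply \eqref{exp} by $\mathcal E-1$ and take expectations. The deterministic term
$P_h\tilde g$ disappears. The fourth moments of $\mathcal E$ and $\Gamma(h)^{-1}$ are bounded
independently of $r$, so
\[
r^3|\beta|\le CO+Cr^2\big(|\alpha|+r^{1/4}S\big).
\]
With \eqref{al}, this gives $S\le Cr^{-2}O+Cr^{1/4}S$, and \eqref{goal} follows.
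\end{proof}

Write $\mathcal O(t)=\int_Jy(t)^2\,d\mm_t$. Call an interval \emph{dense} if $\mathcal T$
fills at least a fraction $3\theta$ of it.

\begin{lemma}\label{step}
After enlarging $C_0$, the following holds. Let $0\le t_1<t_2\le T$, $\tau=t_2-t_1\le1$ and
$0<r\le e^{-C_0/\tau}$. Every solution of the equation in \eqref{Fw} on $[t_1,t_2]$ satisfies
\[
\E\big[\one_{\{(t_1,t_2)\text{ is dense}\}}\|y(t_2)\|^2\big]
\le r^{-q-1}\,\E\int_{t_1}^{t_2}\mathcal O\,dt+Cr^{\nu/2}\,\E\|y(t_1)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $h=0$ in case (F) and $h=r^2$ in case (T). We may assume that $h\le\theta\tau$. Let
$\mathcal G$ be the set of $t\in(t_1,t_2-h)$ such that $t+h\in\mathcal T$ and
\[
y(t)\in\mathcal R_r\quad\text{or}\quad\|y(t)\|\le r^\nu\|y(t_1)\| .
\]
It is progressively measurable, because $\mathcal T$ is deterministic when $h>0$. By
\eqref{en}, and by Lemma \ref{LF} or by Lemma \ref{LT} integrated against $\mm_{t+h}$, we have
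for almost every $t\in(t_1,t_2-h)$
\begin{equation}\label{G}
\E\big[\one_{\mathcal G}(t)\|y(t_2)\|^2\big]\le C\,\E\big[\one_{\mathcal G}(t)\|y(t)\|^2\big]
\le Cr^{-q}\E\,\mathcal O(t+h)+Cr^{2\nu}\E\|y(t_1)\|^2 .
\end{equation}
Let $\Omega'$ be the event that both alternatives in the definition of $\mathcal G$ fail on a
subset of $(t_1,t_2)$ of measure greater than $\theta\tau$. Theorem \ref{flat}, applied
conditionally to $y/\|y(t_1)\|$ on $\{y(t_1)\ne0\}$, gives
$\P(\Omega'\mid\F_{t_1})\le r^\nu$. By \eqref{en} and the conditional Cauchy--Schwarz
inequality,
\[
\E\big[\one_{\Omega'}\|y(t_2)\|^2\big]\le Cr^{\nu/2}\,\E\|y(t_1)\|^2 .
\]
Outside $\Omega'$, if $(t_1,t_2)$ is dense, then
$|\mathcal G|\ge3\theta\tau-h-\theta\tau\ge\theta\tau$. We integrate \eqref{G} in $t$ and divide
by $\theta\tau$. Since $C/(\theta\tau)\le1/r$ for large $C_0$, the lemma follows.
\end{proof}

\begin{proposition}\label{obs}
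Under the assumptions of Theorem \ref{T2}, every solution of \eqref{Fw} satisfies
\[
\E\|y(T)\|^2\le e^{C/T}\,\E\int_0^T\!\!\int_Jy^2\,d\mm_t\,dt .
\]
Under the assumptions of Theorem \ref{T1}, it satisfies
\begin{equation}\label{obsD}
\E\|y(T)\|^2\le e^{C/T}\,\E\int_{Q_T}\one_Dy^2\,dx\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Let $\varrho=(q+1)/(q+1+\nu/4)$ and $\tau_j=\tau_0\varrho^j$, where $\tau_0$ is chosen so that
$\sum_{j\ge0}\tau_j=\frac\mu8\min\{T,1\}$. Then $\tau_0\ge T/C$. Put $r_j=e^{-C_*/\tau_j}$
with $C_*\ge C_0$, so that $r_{j+1}^{q+1}=r_j^{q+1+\nu/4}$.

Fix an integer $N$. We define stopping times $0=\sigma_{N+1}<\sigma_N<\dots<\sigma_0$. Given
$\sigma_{j+1}$, consider the consecutive cells
\[
\big(\sigma_{j+1}+i\tau_j,\ \sigma_{j+1}+(i+1)\tau_j\big),\qquad i=0,1,\dots,
\]
and let $\sigma_j$ be the right endpoint of the first dense one. Almost surely the construction
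is completed by time $T$. Otherwise $(0,T)$ would be covered, up to finitely many points, by
disjoint non-dense cells contained in it and by at most one further cell of each length
$\tau_j$. This would give $|\mathcal T|\le3\theta T+\mu T/8=\mu T/4$, a contradiction. Each
$\sigma_j$ takes finitely many values.

For deterministic $t_1$ and $i$, the event $\{\sigma_{j+1}+i\tau_j=t_1<\sigma_j\}$ belongs to
$\F_{t_1}$. If it has positive probability, then $t_1+\tau_j\le T$. On this event,
$(t_1,t_1+\tau_j)$ is dense exactly when $\sigma_j=t_1+\tau_j$. We multiply $y$ by its
indicator, apply Lemma \ref{step}, and sum over $t_1$ and over the at most $T/\tau_j$ values of
$i$. With $X_j=\E\|y(\sigma_j)\|^2$ and \eqref{en}, this gives
\[
X_j\le r_j^{-q-1}\,\E\int_{\sigma_{j+1}}^{\sigma_j}\mathcal O\,dt
+\frac{CT_0}{\tau_j}\,r_j^{\nu/2}X_{j+1}.
\]
Fix $C_*$ so large that the last coefficient is at most $r_j^{\nu/4}$ for every $j$. Then
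\[
r_j^{q+1}X_j-r_{j+1}^{q+1}X_{j+1}\le\E\int_{\sigma_{j+1}}^{\sigma_j}\mathcal O\,dt .
\]
Summing over $0\le j\le N$ and using \eqref{en} once more, we get
\[
\E\|y(T)\|^2\le CX_0\le Cr_0^{-q-1}
\Big(\E\int_0^T\mathcal O\,dt+r_{N+1}^{q+1}\|y_0\|^2\Big).
\]
Letting $N\to\infty$ proves the first assertion.

For \eqref{obsD}, take $J=[\mu/4,1-\mu/4]$ and $d\mm_t=\one_D(t,x)\one_J(x)\,dx$. This actuator
satisfies (F) with $\gamma=1$, and $\int_0^T\mm_t(J)\,dt\ge\mu T/2$.
\end{proof}

Applying \eqref{obsD} on $(0,\varepsilon)$ for every small $\varepsilon>0$ gives a uniqueness
statement.

\begin{corollary}
Let $D\subset Q_T$ be a deterministic measurable set with $|D\cap\{t<\varepsilon\}|>0$ for
every $\varepsilon>0$. A solution of \eqref{Fw} that vanishes almost everywhere on
$\Omega\times D$ is identically zero.
\end{corollary}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Let $\mathcal H$ be the Hilbert space of progressively measurable functions that are square
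integrable for $d\mm_t\,dt\,d\P$. The solutions of \eqref{Fw} with $y_0\in L^2(0,1)$ define a
subspace of $\mathcal H$. By Proposition \ref{obs}, the map
$y\mapsto\E\langle z_T,y(T)\rangle$ is a well defined linear form on this subspace, and its
squared norm is at most $e^{C/T}\E\|z_T\|^2$. It is therefore represented by some
$v\in\mathcal H$ obeying the same bound. For $f=v\mm_t$, identity \eqref{dual} becomes
$\langle z(0),y_0\rangle=0$ for all $y_0$. Hence $z(0)=0$, which proves Theorem \ref{T2}.
Theorem \ref{T1} is the case of the actuator used for \eqref{obsD}, with $v$ set to zero where
$\one_D\one_J=0$.
\end{proof}

\begin{remark}\label{sharp}
The hypotheses and the cost are sharp in the following respects.
\begin{enumerate}
\item The value $K=2$ cannot be allowed. For $a=x^2$ and $b=c=0$, observability fails from
intervals compactly contained in $(0,1)$ \cite{CMV}.
\item The rate $e^{C/T}$ is optimal already for the heat equation observed on such an interval
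\cite{Mil0}.
\item Conditions (F) and (T) cannot both be dropped. Let $b=0$ and let $c$ be independent of
$x$. The solution issued from an eigenfunction of $A$ remains a multiple of it, so it is
invisible at the zeros of that eigenfunction.
\item It is not enough that $|D(\omega)|\ge\mu T$ with positive probability. Take $a=1$,
condition (D) and $c=0$. Let $B=\{W(T/2)>0\}$, $D=B\times(3T/4,T)\times(0,1)$ and
$b=\one_{\Omega\setminus B}\one_{\{t>T/2\}}\one_{\{x<1/2\}}$. Let $\psi>0$ be the ground state
of $-\partial_x^2-\one_{(0,1/2)}$. An observability inequality applied to $y_0=\sin j\pi x$
would give $|\langle\psi,\sin j\pi x\rangle|\le Ce^{-j^2\pi^2T/4}$ for all $j$. This is
impossible, because $\psi''$ is discontinuous.
\end{enumerate}
\end{remark}

\section{A controllability result for the forward equation with two controls}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $(z,k)$ solve $dz=(Az-bz)\,dt+k\,dW$ with $z(T)=z_T$. We claim that
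\begin{equation}\label{bobs}
\|z(0)\|^2\le e^{C/T}\,\E\int_{Q_T}(\one_Dz^2+k^2)\,dx\,dt .
\end{equation}
Define
\[
z_1(t)=e^{-(T-t)A}z_T+\int_t^Te^{-(t'-t)A}bz\,dt',\qquad R=z_1-z .
\]
By the mild formulation, $R(t)=\int_t^Te^{-(t'-t)A}k\,dW$. Hence
$\E\|R(t)\|^2\le\E\int_0^T\|k\|^2dt$ for every $t$. For almost every fixed $\omega$, the
function $z_1$ solves $-\partial_tz_1+Az_1=bz_1-bR$. Let $z_2$ solve the same pathwise problem
without the term $-bR$, with the same final value. Then
$\sup_t\|z_1-z_2\|^2\le C\int_0^T\|R\|^2dt$.

We reverse time and apply \eqref{obsD} with zero noise, with the deterministic potential
$b(\omega)$ and with the deterministic set $D(\omega)$. This gives
$\|z_2(0)\|^2\le e^{C/T}\int_{D(\omega)}z_2^2\,dx\,dt$, where $C$ does not depend on $\omega$.
Consequently
\[
\|z(0)\|^2\le e^{C/T}\Big(\int_{D(\omega)}z^2\,dx\,dt+\|R(0)\|^2+\int_0^T\|R\|^2dt\Big),
\]
and \eqref{bobs} follows on taking expectations.

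By \eqref{bobs} and the Riesz theorem, there are progressively measurable $v,H_1$ with
$\E\int_{Q_T}(v^2+H_1^2)\,dx\,dt\le e^{C/T}\|y_0\|^2$ and
\[
\E\int_{Q_T}(\one_Dvz+H_1k)\,dx\,dt=-\langle y_0,z(0)\rangle\qquad\text{for all }z_T .
\]
Let $y$ solve $dy=(-Ay+by+\one_Dv)\,dt+H_1\,dW$ with $y(0)=y_0$. It\^o's formula gives
$\E\langle y(T),z_T\rangle=0$ for all $z_T$, so $y(T)=0$. Finally, $y$ solves \eqref{F2} with
$H=H_1-cy$, and the energy estimate gives the bound on $H$.
\end{proof}

\section{Conclusion}

In one space dimension and under \eqref{A}, null controllability of the linear backward
equation needs neither an open control region nor any smoothness of the coefficients. For
bounded $b$ and $c$, it suffices that the region be adapted and that its measure have a positive
deterministic lower bound. The same estimate on the local shape of solutions handles singular
actuators satisfying (F) or (T), and the forward equation with two controls.

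The functional of Lemma \ref{Lya} is specific to one dimension. Higher dimensions, semilinear
equations and time-dependent diffusion coefficients are not treated here.

\section{Appendix}

Let $J$, $d$ and $\xi$ be as in Section 3, with $x_0\in J$. Fix $\chi\in C^\infty(\R)$ with
$0\le\chi\le1$, equal to one near $0$ and compactly supported in $(-d/\sup a,d/\sup a)$. Then
$\chi(\xi)$ is supported in $(x_0-d,x_0+d)$. Put
\[
\zeta=\xi\chi(\xi),\qquad P_tg=(e^{-tA}g)(x_0).
\]

\begin{lemma}\label{ker}
The following statements hold uniformly in $x_0\in J$, for small $t,h>0$. The functional $P_t$
has a nonnegative density of mass at most one, and $|P_tg|\le Ct^{-1/4}\|g\|$. The function
$\zeta$ belongs to the domain of $A$, and $|A\zeta|\le C$. Moreover,
\begin{gather}
P_t(|x-x_0|^{2j})\le C_jt^j\qquad(j=0,1,2,\dots),\label{k1}\\
1-P_t1\le Ct,\qquad|P_t\zeta|\le Ct,\qquad P_t(\xi\zeta)\ge t/C .\label{k2}
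\end{gather}
If $y$ solves \eqref{Fw}, the averages of $y(h)$ over $(x_0-\varepsilon,x_0+\varepsilon)$
converge in $L^2(\Omega)$, as $\varepsilon\to0$, to
\begin{equation}\label{k4}
y(h,x_0):=P_hy(0)+\int_0^hP_{h-t}(by)\,dt+\int_0^hP_{h-t}(cy)\,dW ,
\end{equation}
and
\begin{equation}\label{k3}
\E\,y(h,x_0)^2\le Ch^{-1/2}\,\E\|y(0)\|^2 .
\end{equation}
In particular, \eqref{k4} is the usual point value whenever $y(h)\in V$ almost surely.
\end{lemma}

\begin{proof}
We have $\sup_{J'}g^2\le C\|g\|\|g\|_V$ and $\|e^{-tA}g\|_V\le t^{-1/2}\|g\|$. Hence
$\sup_{J'}|e^{-tA}g|\le Ct^{-1/4}\|g\|$. Since the semigroup is sub-Markovian, the first
assertion follows. Averaging the mild formulation and using dominated convergence gives
\eqref{k4}. It\^o's isometry and \eqref{en} then give \eqref{k3}.

Let $\Phi$ be a polynomial multiplied by $\chi$. Then $a\,\partial_x\Phi(\xi)=\Phi'(\xi)$, so
$\Phi(\xi)$ lies in the domain of $A$ and $A\Phi(\xi)=-\Phi''(\xi)/a$. Therefore
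\begin{equation}\label{dyn}
P_t\Phi(\xi)=\Phi(0)+\int_0^tP_{t'}\big(\Phi''(\xi)/a\big)\,dt' .
\end{equation}
The choices $\Phi=\chi$ and $\Phi(\sigma)=\sigma\chi(\sigma)$ give the bound on $A\zeta$ and the
first two inequalities in \eqref{k2}.

For $j\ge1$ we have $|x-x_0|^{2j}\le C_j\big(\xi^{2j}\chi(\xi)+1-\chi(\xi)\big)$. For
$\Phi=\chi$ and for $\Phi(\sigma)=\sigma^{2j}\chi(\sigma)$, we also have
$|\Phi''(\xi)|/a\le C_j|x-x_0|^{2j-2}$. Since $P_t1\le1$, \eqref{dyn} gives
\[
P_t(|x-x_0|^{2j})\le C_j\int_0^tP_{t'}(|x-x_0|^{2j-2})\,dt',
\]
and \eqref{k1} follows by induction.

Finally, for $\Phi(\sigma)=\sigma^2\chi(\sigma)$ we have $\Phi''(\xi)/a\ge1/C-C|x-x_0|^2$. By
\eqref{dyn}, $P_t(\xi\zeta)\ge t/C-Ct^2$. This proves the last inequality in \eqref{k2} for
small $t$.
\end{proof}

\end{document}
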